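# Non-negative Value of Information Characterizes Epistemic Value in Active Inference and POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected free energy (EFE) adds Shannon information gain to task reward, although many other bonuses also reward learning. We ask: *which bonuses preserve the basic property of Bayes optimal agents that free information never lowers the value of an action?* We consider closed-loop planners whose bonus is any non-negative function of the predicted joint distribution of the next state and observation that vanishes when this state is certain. No continuity, symmetry or functional form is assumed. On any finite state space with at least three states, and without discounting, the property holds in all POMDPs if and only if the bonus is a non-negative multiple of information gain. Moreover, the largest fee the agent would pay to avoid an observation in a two-step POMDP equals, up to absolute constants, the uniform distance of its bonus from these multiples. For bonuses defined on arbitrarily many states, we prove an approximate characterization at every fixed discount factor $\gamma$, with an error of optimal order as $\gamma\to1$. We also classify the bonuses with this property in undiscounted models with a static parameter, which constrains how salience and novelty may be combined.

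## 1 Introduction

Active inference (Parr et al., 2022) models decision making in partially observable Markov decision processes (POMDPs) as the minimization of expected free energy. Wei (2024) showed that the usual form of this objective defines a belief MDP. With a weight $\beta\ge0$ on its second term, the reward of that MDP is

$$
R^{EFE}(b,a)=\underbrace{\sum_s b(s)R(s,a)}_{\text{Pragmatic value}}+\beta\,\underbrace{\mathbb E_{P(o'|b,a)}\big[\mathbb{KL}[b'(s'|o',b,a)\,\|\,b'(s'|b,a)]\big]}_{\text{Epistemic value}} .\tag{1}
$$

Why the second term should have this form has long been debated (Millidge et al., 2021; Champion et al., 2024). Replacing the KL divergence by a squared distance or a Rényi divergence also produces an agent that seeks information.

Wei's analysis suggests a way to separate these candidates. For a reward maximizer, the value of information is non-negative (Wei, 2024, proposition 5.1; see also Howard, 1966; Good, 1967). The EFE reward, however, is concave in the belief (Wei, 2024, proposition 3.2), so an observation made today uses up epistemic reward that could have been collected tomorrow. Wei controls this loss by an assumption on the preferences. The same loss affects other bonuses, and when it is large enough, an agent designed to seek information will pay to avoid it. We therefore ask:

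*Which rewards for learning are compatible with a non-negative value of information?*

For closed-loop, undiscounted planning on at least three states, and within the class of bonuses defined in section 3, our answer is:

<p align="center"><em>Only the epistemic value of EFE, with an arbitrary non-negative weight.</em></p>

The proof considers two-step POMDPs in which the agent decides whether to look at something now or leave it for later. These force the bonus to obey an approximate chain rule. Theorem 5.1 converts this into a bound on the distance to information gain that does not depend on the number of states. Under discounting the chain rule is lost. Theorem 5.2 instead uses many independent copies of an observation, and so requires arbitrarily many states. Theorem 6.2 treats models with an unknown static parameter.

Our work complements variational accounts of EFE (Nuijten et al., 2026) and its use as a belief-dependent utility (Cooper and Velasquez, 2026). The closest earlier characterization is that of Jiao et al. (2015). They obtain mutual information by assuming that the measure is a reduction in Bayes risk and that it satisfies a data processing axiom. We derive both properties from the agent's choices, and our conclusions tolerate violations and discounting. The easy direction of our result, that information gain has the property, rests on a convexity argument of Molloy and Nair (2021). To our knowledge, the converse is new.

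## 2 Background

### 2.1 Partially Observable Markov Decision Process

Fix a finite or countably infinite set of states $\mathcal S$. All distributions have finite support. Observations take values in a countably infinite set containing $\mathcal S$, and tuples are encoded as observations by injections.

A POMDP on $\mathcal S$ has an initial belief, a finite horizon $T$ and a discount factor $\gamma\in(0,1]$. At step $t<T$, the agent picks an action $a$ from a finite set and earns $R_t(s,a)$. The state moves according to $P_t(s'|s,a)$, and the agent observes $o'\sim P_t(o'|s',a)$. We write $bP$ for the prediction of a belief $b$ through a transition kernel $P$, and $b'$ for the Bayesian posterior.

We write $\mathbb H$ for Shannon entropy in nats and $IG(X;Y)=\mathbb H(X)-\mathbb H(X|Y)$ for information gain. For any function $\phi$ of beliefs, $\phi(X)$ is its value at the law of $X$, and

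$$
\phi(X|Y)=\sum_y\Pr(Y=y)\,\phi(\text{law of }X\text{ given }Y=y).
$$

The same convention applies to functions of joint laws. The notation $Y-X-X'$ denotes a Markov chain.

### 2.2 Active Inference

The epistemic value in (1) is $IG(s';o')$ under the agent's prediction. Following Wei (2024), we absorb preferences over observations into $R$. Standard active inference accumulates (1) along open-loop predictions. Sophisticated active inference (Friston et al., 2021) accumulates it along closed-loop belief updates. This paper concerns the closed-loop version.

## 3 Unifying Information-Seeking Objectives Under Belief MDPs

**Definition 3.1.** (Epistemic bonus) An *epistemic bonus* on $\mathcal S$ assigns a real number $B(X;Y)\ge0$ to every joint law of a state $X$ and an observation $Y$, with $B(X;Y)=0$ whenever $X$ is constant.

Every finite expected divergence between posterior and prior is an epistemic bonus. More generally, take any reward that depends on the joint law and is concave in the belief. Subtracting the linear function that agrees with it at certain beliefs leaves an epistemic bonus, and we count that linear function as task reward.

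A bonus defines a belief MDP with $V_T=0$ and

$$
Q_t(b,a)=\sum_s b(s)R_t(s,a)+B(s';o')+\gamma\,\mathbb E[V_{t+1}(b')],\qquad V_t(b)=\max_aQ_t(b,a),\tag{2}
$$

where $(s',o')$ has the law predicted from $b$ and $a$. The choice $B=0$ gives the Bayes optimal agent, and $B=\beta\,IG$ gives the EFE agent.

**Definition 3.2.** (Non-negative value of information) An action $a^+$ offers *free information* over $a$ if both have the same task reward and transition kernel, and the observation under $a$ is obtained by applying a fixed function to the observation under $a^+$. A bonus has *non-negative value of information* (NVI) at discount $\gamma$ if $Q_t(b,a^+)\ge Q_t(b,a)$ for all such pairs, at all beliefs, in all POMDPs on $\mathcal S$ with that discount.

Natural bonuses can fail this requirement. Consider $B=\mathbb E\|\text{posterior}-\text{prior}\|_2^2$. Let the state consist of a fair bit and an independent uniform variable with $m$ values. At the next step, the second variable is erased and the bit is displayed. Looking at the bit now earns $1/(2m)$, while declining earns $\gamma/2$. The agent declines whenever $m>1/\gamma$, and for large $m$ it would give up almost $\gamma/2$ of task reward to do so.

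The following criterion shows that this cannot happen to an EFE agent. All proofs are in the appendix.

**Proposition 3.3.** (Sufficient condition) *Let $\phi$ be a concave function of beliefs such that $b\mapsto\phi(b)-\phi(bP)$ is concave for every transition kernel $P$ of a POMDP. Let $B(X;Y)=\phi(X)-\kappa\,\phi(X|Y)$ with $\gamma\le\kappa\le1$. Then free information never lowers an action value in this POMDP. In particular, $\beta\,IG$ has NVI for every $\beta\ge0$ and every $\gamma$.*

## 4 Analyzing Bonuses in Two-Step POMDPs

For the converse we need only POMDPs with two steps and no task reward. The state at the first step is $X$, and the agent chooses between observing $Y^+$ and observing a function $Y$ of $Y^+$. The state then moves to $X'$ and the agent observes $Z$, with no further choice. Any Markov chain $Y^+-X-X'-Z$ can be realized in this way.

Define the *price of ignorance* as the supremum, over these POMDPs, of the advantage of seeing less:

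$$
\epsilon_\gamma(B)=\sup\Big\{\underbrace{B(X;Y)+\gamma B(X';Z|Y)}_{\text{Value of seeing less}}-\underbrace{\big(B(X;Y^+)+\gamma B(X';Z|Y^+)\big)}_{\text{Value of seeing more}}\Big\}.\tag{3}
$$

It lies in $[0,\infty]$, and NVI at discount $\gamma$ implies $\epsilon_\gamma(B)=0$.

From now on, let $\phi(X)=B(X;X)$ be the bonus for seeing the whole state.

**Lemma 4.1.** (Three tests) *Let $\epsilon=\epsilon_\gamma(B)$. For all $X,Y,Z$, and all $X'$ with $Y-X-X'$,*

$$
\gamma\,[\phi(X')-\phi(X'|Y)]\le B(X;Y)+\epsilon,\tag{4}
$$

$$
\gamma\,B(X;Z)\le\phi(X)+\epsilon,\tag{5}
$$

$$
B(X;Y)+\gamma\,\phi(X|Y)\le B(X;(X,Y))+\epsilon.\tag{6}
$$

Inequality (4) says that an observation must pay for whatever future bonus it destroys. Inequality (6) says that learning in stages must not pay more than learning at once. Without discounting, the tests bound the bonus from both sides.

**Lemma 4.2.** (Approximate chain rule) *Let $\epsilon=\epsilon_1(B)$. For all $X,Y$, and all $\bar X=g(X)$ with $g:\mathcal S\to\mathcal S$,*

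$$
-\epsilon\le B(X;Y)-[\phi(X)-\phi(X|Y)]\le2\epsilon,\tag{7}
$$

$$
|\phi(X)-\phi(\bar X)-\phi(X|\bar X)|\le3\epsilon.\tag{8}
$$

## 5 Value of Information Determines Epistemic Value

### 5.1 Main Result: Characterization on a Fixed State Space

Define the distance of a bonus from the EFE family as

$$
d(B)=\inf_{\beta\ge0}\ \sup_{X,Y}\ |B(X;Y)-\beta\,IG(X;Y)|.
$$

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every finite $\mathcal S$ with at least three states and every epistemic bonus $B$ on $\mathcal S$,*

$$
\frac1C\,d(B)\le\epsilon_1(B)\le4\,d(B).\tag{9}
$$

*Moreover, the following are equivalent:*

1. *$B$ has NVI at $\gamma=1$.*
2. *$B$ has NVI along some sequence of discount factors tending to $1$.*
3. *$B$ has NVI at every discount factor.*
4. *$B=\beta\,IG$ for some $\beta\ge0$.*

*Proof sketch.* On beliefs with three atoms, (8) is a perturbed form of the fundamental equation of information. Integrating it gives a contraction, so $\phi$ is close to a multiple of entropy on beliefs with two atoms. Repeated bisection would extend this to all beliefs, but at a cost of $\log|\mathcal S|$. We avoid that cost by showing that a quarter of any belief on few enough states is a dyadic distribution, on which the error is bounded. This gives a second contraction. ∎

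Thus every other bonus makes some undiscounted agent refuse free information within two steps, on the same state space. Three states are necessary.

### 5.2 Main Result: Characterization at Any Discount Factor

Discounting rewards looking early, so it might seem that enough impatience would make any bonus acceptable. This is false if the bonus must work in environments of every size.

**Theorem 5.2.** *Let $\mathcal S$ be countably infinite, let $\gamma\in(0,1]$, and let $B$ be an epistemic bonus with $\epsilon=\epsilon_\gamma(B)<\infty$. There is a $\beta\ge0$ such that, for all $X,Y$,*

$$
-\epsilon\ \le\ B(X;Y)-\beta\,IG(X;Y)\ \le\ \beta\,(\gamma^{-2}-\gamma)\,\mathbb H(X)+\frac{3\epsilon}{\gamma}.\tag{10}
$$

*Proof sketch.* Let $\sigma$ be the upper growth rate of $\phi$ per nat on large uniform beliefs. On long product beliefs, $\phi$ is at most $\sigma\mathbb H$ up to lower order terms. We construct a uniform future state about which $k$ independent copies of $Y$ carry nearly $k\,IG(X;Y)$ nats. Together they destroy nearly $k\sigma\,IG(X;Y)$ of future bonus or more, and by (4) each copy must pay for its share. This gives the lower bound with $\beta=\gamma\sigma$. Revealing $k$ copies of $X$ one at a time gives the upper bound. ∎

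When $\epsilon=0$, the error per step is of order $1-\gamma$, so the total error does not grow with the effective horizon.

**Corollary 5.3.** (Performance gap) *In the setting of theorem 5.2, let $\gamma<1$ and consider a POMDP that uses $n$ states. Let $J$ be the expected discounted sum of the EFE reward (1) with the weight $\beta$ from the theorem. Every policy $\pi^B$ that is optimal for (2) satisfies*

$$
\max_\pi J(\pi)-J(\pi^B)\le\frac{3\beta\log n}{\gamma^2}+\frac{4\epsilon}{\gamma(1-\gamma)}.
$$

A patient agent with NVI therefore optimizes EFE up to the reward for about three full looks at the state over its whole lifetime.

**Proposition 5.4.** (Sharpness) *On two states, the squared distance bonus has NVI at every discount factor. On any state space, $\mathbb H(X)-\gamma\,\mathbb H(X|Y)$ has NVI at discount $\gamma$. Hence the factor $\gamma^{-2}-\gamma$ in (10), which is asymptotic to $3(1-\gamma)$, cannot be replaced by anything smaller than $1-\gamma$.*

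## 6 Discussions

### 6.1 Other Bonuses and Related Characterizations

Theorem 5.2 rules out common substitutes for information gain at every discount factor.

**Corollary 6.1.** *Let $\mathcal S$ be countably infinite and $\gamma\in(0,1]$.*

1. *Every bounded epistemic bonus has $\epsilon_\gamma(B)\ge\frac\gamma3\sup B$. This covers the expected total variation, Hellinger, Jensen–Shannon and squared distances between posterior and prior.*
2. *The price of ignorance is infinite for $\sqrt{IG}$, and for the expected $\chi^2$ divergence or Rényi divergence of order $\alpha\in(0,1)\cup(1,\infty)$ of the posterior from the prior.*

The sign condition in definition 3.1 matters. The active sensing reward $-\mathbb H(X|Y)$ (Araya et al., 2010) also welcomes free information, because it is convex in the posterior. It falls outside our class because it penalizes uncertainty. Bonuses that depend on the previous belief, the history or the whole model are also outside our class.

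Information avoidance by agents who do not maximize expected utility is a classical theme (Wakker, 1988), and agents who enjoy belief movement can prefer gradual revelation (Ely et al., 2015). Whitmeyer (2024) uses monotonicity in the order of Blackwell (1953) to single out Bayes' rule among updating rules. We keep Bayes' rule and vary the reward.

Measures of the form $\phi(X)-\phi(X|Y)$ have been axiomatized by Frankel and Kamenica (2019) and Bloedel and Zhong (2021). Caplin et al. (2022) obtain the Shannon case from an invariance axiom, and Nedergaard and Morales (2025) apply invariance to occupancy-based curiosity. In our setting invariance need not be postulated, since the dynamics can recode the state and the agent can wait for a more profitable code. When $\epsilon_1(B)=0$, lemma 4.2 reduces the problem to the classical characterization of entropy (Faddeev, 1956; Tverberg, 1958). The bounds (9) and (10) require the further arguments in the appendix.

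### 6.2 Objective Specification in Active Inference

Active inference distinguishes information about hidden states, called salience, from information about model parameters, called novelty (Da Costa et al., 2020). Parameters never change, so fewer tests are available and more bonuses pass them.

**Theorem 6.2.** (Salience and novelty) *Let states be pairs $(\theta,X)\in\Theta\times\mathcal S_0$, with both sets finite and $|\mathcal S_0|\ge3$. Consider only POMDPs whose transitions leave $\theta$ unchanged. An epistemic bonus has NVI at $\gamma=1$ in this class if and only if*

$$
B((\theta,X);Y)=\underbrace{\Phi(\theta)-\Phi(\theta|Y)}_{\text{Novelty}}+\underbrace{\sum_{\vartheta}\Pr(\theta=\vartheta)\,\beta_\vartheta\,IG(X;Y|\theta=\vartheta)}_{\text{Salience}}\tag{11}
$$

*for a concave function $\Phi$ of beliefs over $\Theta$ and weights $\beta_\vartheta\ge0$. Such a bonus has NVI in this class at every discount factor.*

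Novelty may thus be measured by any concave uncertainty function, while salience must be Shannon information conditional on the parameter. For $|\Theta|\ge2$ and weights $u,v\ge0$, this separates three natural objectives.

| Bonus | NVI at $\gamma=1$ |
|---|---|
| $u\,IG(X;Y\mid\theta)+v\,IG(\theta;Y)$ | always |
| $u\,IG(X;Y)+v\,IG(\theta;Y\mid X)$ | if and only if $u=v$ |
| $u\,IG(X;Y)+v\,IG(\theta;Y)$ | if and only if $u=0$ |

A modeler who wants to tune the two drives separately and keep NVI should use the first form.

Our results do not select the overall weight $\beta$, since NVI is preserved by scaling. They also do not select a bonus for open-loop planning. There the continuation value does not depend on the sensor, so any bonus that increases with information passes the corresponding test.

## 7 Conclusion

We studied closed-loop agents with a non-negative bonus that depends on the predicted state and observation and vanishes under certainty. Without discounting, and on at least three states, such an agent never refuses free information exactly when its objective is EFE with some non-negative epistemic weight. The conclusion is stable under bounded violations. It also holds approximately under discounting when the bonus is defined on arbitrarily many states. This gives the form of epistemic value a decision theoretic basis that does not rely on its resemblance to variational free energy.

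## A Appendix

### A.1 Proofs for Section 3

**Proof of proposition 3.3.** Let $U_t=\gamma V_t-\kappa\phi$. If action $a$ has transition kernel $P$, then (2) reads

$$
Q_t(b,a)=\sum_sb(s)R_t(s,a)+\phi(bP)+\mathbb E[U_{t+1}(b')].\tag{12}
$$

We show by backward induction that $U_t$ is convex. This holds for $U_T=-\kappa\phi$.

Suppose $U_{t+1}$ is convex. Its homogeneous extension $w\mapsto\|w\|_1U_{t+1}(w/\|w\|_1)$, with value $0$ at $w=0$, is convex on non-negative vectors. The term $\mathbb E[U_{t+1}(b')]$ is the sum of this extension over the unnormalized posteriors. These are linear in $b$, so the term is convex in $b$. Now

$$
\gamma Q_t(b,a)-\kappa\phi(b)=\gamma\sum_sb(s)R_t(s,a)-\gamma[\phi(b)-\phi(bP)]-(\kappa-\gamma)\phi(b)+\gamma\,\mathbb E[U_{t+1}(b')]
$$

is a sum of convex functions. Maximizing over $a$ shows that $U_t$ is convex.

If $a^+$ offers free information over $a$, the first two terms of (12) agree for the two actions. The posterior under $a$ is a conditional expectation of the posterior under $a^+$. Jensen's inequality gives $Q_t(b,a^+)\ge Q_t(b,a)$.

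Finally, $\mathbb H(b)-\mathbb H(bP)=\mathbb H(s|s')-\mathbb H(s'|s)$. The first term is concave in the joint law of $(s,s')$, hence in $b$, and the second is linear in $b$. So the proposition applies with $\phi=\beta\mathbb H$ and $\kappa=1$. This use of $\mathbb H(s|s')$ follows Molloy and Nair (2021). ∎

### A.2 Proofs for Section 4

**Proof of lemma 4.1.** Each inequality is an instance of (3). We use $B\ge0$ and the fact that the bonus vanishes when the state is known.

- For (4), compare a constant observation with $Y$, and take $Z=X'$.
- For (5), compare a constant observation with $X$, and take $X'=X$.
- For (6), compare $Y$ with $(X,Y)$, and take $X'=Z=X$. ∎

**Proof of lemma 4.2.** The lower bound in (7) is (4) with $X'=X$. The upper bound follows from (6) and from (5) with $Z=(X,Y)$.

Next apply (4) with first state $\bar X$, observation $\bar X$ and next state $X$. This gives

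$$
\phi(X)-\phi(X|\bar X)\le\phi(\bar X)+\epsilon.
$$

Apply (4) with first state $X$, observation $\bar X$ and next state $\bar X$, and then use (7). This gives

$$
\phi(\bar X)\le B(X;\bar X)+\epsilon\le\phi(X)-\phi(X|\bar X)+3\epsilon.
$$

Together these prove (8). ∎

### A.3 Proofs for Section 5.1

The next lemma turns the integration device of Tverberg (1958) into a stability estimate.

**Lemma A.1.** *Let $u:[0,1]\to\mathbb R$ be bounded and measurable, with $u(p)=u(1-p)$, $\int_0^1u=0$ and $|u(0)|\le\eta$. Suppose that for all $x,y>0$ with $x+y<1$,*

$$
\Big|u(x)+(1-x)\,u\Big(\frac y{1-x}\Big)-u(y)-(1-y)\,u\Big(\frac x{1-y}\Big)\Big|\le\eta.\tag{13}
$$

*Then $\sup|u|\le20\eta$.*

**Proof.** Let $M=\sup|u|$ and fix $0<x\le1/2$. Integrate the expression in (13) over $y\in(0,1-x)$. The second term integrates to zero. Use symmetry in the third term and substitute $t=x/(1-y)$ in the fourth. We obtain

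$$
|(1-x)u(x)-L|\le(1-x)\eta,\qquad L=\int_0^1k(t)u(t)\,dt,\qquad k(t)=\Big(1+\frac{x^2}{t^3}\Big)\mathbf 1\{t\ge x\}.
$$

Note that $\int_x^1x^2t^{-3}\,dt=(1-x^2)/2$.

If $x\le1/5$, the identity $\int_x^1u=-\int_0^xu$ gives

$$
|L|\le M\Big(x+\frac{1-x^2}2\Big)\le0.7M\le0.95(1-x)M.
$$

If $x\ge1/5$, symmetry and $\int_0^{1/2}u=0$ give

$$
L=\int_0^{1/2}\big[k(t)+k(1-t)-1-x^2\big]u(t)\,dt.
$$

The bracket is non-negative, because $k(1-t)\ge1+x^2$ on this range. Its integral is $1-x-x^2\le0.95(1-x)$. So again $|L|\le0.95(1-x)M$.

Thus $|u(x)|\le0.95M+\eta$ on $(0,1/2]$. The same bound holds at $0$ by assumption, and on $[1/2,1]$ by symmetry. Hence $M\le20\eta$. ∎

**Proof of theorem 5.1.** Proposition 3.3 gives $\epsilon_1(\beta\,IG)=0$. Since (3) has four terms, $\epsilon_1(B)\le4d(B)$.

For the other inequality, assume $\epsilon=\epsilon_1(B)<\infty$. Write $p\approx q$ when $|p-q|$ is at most an absolute constant times $\epsilon$. Taking $g$ to be a permutation in (8) shows that relabeling the states changes $\phi$ by at most $3\epsilon$.

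*Step 1: two atoms.* Let $f(p)$ be the value of $\phi$ at the law $(p,1-p)$ on two fixed states. Let

$$
\hat f(p)=\sup\Big\{\sum_iw_if(p_i):\ \sum_iw_ip_i=p\Big\},
$$

where the supremum is over finite convex combinations. Every such combination is the distribution of posteriors for some observation. So (7) and $B\ge0$ give $f\le\hat f\le f+2\epsilon$. The function $\hat f$ is finite, concave and non-negative, hence bounded and measurable.

Put $\tilde f(p)=(\hat f(p)+\hat f(1-p))/2$. Then $\phi\approx\tilde f(p)$ on every law with two atoms of masses $p$ and $1-p$.

Apply (8) to a law $(x,y,1-x-y)$ twice, once separating the first atom from the others and once separating the second. This uses $|\mathcal S|\ge3$, and it shows that $\tilde f$ satisfies (13) with $\eta=O(\epsilon)$. The binary entropy $h$ satisfies (13) with $\eta=0$. Let $\beta_0=\int_0^1\tilde f\big/\int_0^1h$. Since $\tilde f(0)=0$, lemma A.1 applies to $\tilde f-\beta_0h$. Hence $\phi\approx\beta_0\mathbb H$ on laws with at most two atoms.

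*Step 2: uniform laws.* Let $m=\lfloor\log_2|\mathcal S|\rfloor$ and $N=2^m$. For $0\le j\le m$, fix a uniform law $\nu_j$ on $2^j$ states. Define

$$
\beta=\frac{\phi(\nu_m)}{m\log2}\ge0,\qquad\psi=\phi-\beta\mathbb H.
$$

By (8) and step 1, $\phi(\nu_j)\approx\phi(\nu_{j-1})+\beta_0\log2$. Summing over $j$ and dividing by $m$ gives $\beta\approx\beta_0$. So $\psi\approx0$ on laws with at most two atoms. Also, $\psi$ satisfies (8), because entropy satisfies the chain rule exactly.

Let $e_j=\psi(\nu_j)$. Then $e_m=0$, and $|e_{i+j}-e_i-e_j|\le9\epsilon$ for $i+j\le m$. We use a doubling argument in the style of Hyers (1941). Choose $j$ maximizing $|e_j|$.

- If $j\le m/2$, then $|e_j|\ge|e_{2j}|\ge2|e_j|-9\epsilon$.
- If $j>m/2$, then $|e_{m-j}|\ge|e_j|-9\epsilon$, so $|e_j|\ge|e_{2(m-j)}|\ge2|e_j|-27\epsilon$.

In both cases $|e_j|\le27\epsilon$. Thus $\psi\approx0$ on every uniform law whose number of atoms is a power of two.

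*Step 3: dyadic laws.* Call a law dyadic if all its positive masses are powers of two in $[1/N,1]$. Such a law is the image of $\nu_m$ under a map whose non-empty fibers in the support of $\nu_m$ have sizes that are powers of two. As in the grouping argument of Shannon (1948), (8) and step 2 give $\psi\approx0$ on dyadic laws.

*Step 4: at most $N/2$ atoms.* Let $M$ be the supremum of $|\psi|$ over laws with at most $N/2$ atoms. It is finite, as one sees by separating one atom at a time in (8).

Let $b$ be such a law. Its atoms of mass at least $1/N$ have total mass more than $1/2$. For each of them, round $2b(s)$ up to a power of two and cap the result at $1$. This gives numbers $q(s)\in[1/N,1]$ with $q(s)\le4b(s)$ and $\sum_sq(s)\ge1$.

List these numbers in decreasing order. Each term divides both $1$ and the preceding partial sum, so some partial sum equals $1$ exactly. The terms in that sum define a dyadic law $b_1\le4b$. Therefore

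$$
b=\tfrac14b_1+\tfrac34b_2
$$

for a law $b_2$ whose support lies in that of $b$.

Draw $X\sim b$ together with its mixture label $E\in\{1,2\}$. The pair $(X,E)$ has at most $N$ values, so it can be encoded as a state $\Omega\in\mathcal S$. Apply (8) to $\Omega$ twice, with $\bar X=X$ and with $\bar X$ a code for $E$. The law of $E$, and the laws of $\Omega$ given $X$, have at most two atoms. The laws of $\Omega$ given $E$ are relabelings of $b_1$ and $b_2$. Hence

$$
\psi(b)\approx\psi(\Omega)\approx\tfrac14\psi(b_1)+\tfrac34\psi(b_2).
$$

By step 3, $M\le\frac34M+O(\epsilon)$, so $M\approx0$.

*Step 5: all laws.* Since $|\mathcal S|<2N$, two rounds of bisection split $\mathcal S$ into sets of at most $N/2$ states. Applying (8) in each round gives $\psi\approx0$ on all laws. By (7), for an absolute constant $C$,

$$
|B(X;Y)-\beta\,IG(X;Y)|\le C\epsilon\quad\text{for all }X,Y.\tag{14}
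$$

This proves (9).

It remains to prove the equivalences. Proposition 3.3 gives $4\Rightarrow3$, and $3$ implies both $1$ and $2$. Statement $1$ gives $\epsilon_1(B)=0$ directly. Statement $2$ gives it by fixing a test in (3) and letting $\gamma\to1$. In either case, (14) gives $4$. ∎

### A.4 Proofs for Section 5.2

In the next two lemmas we assume the hypotheses of theorem 5.2. Constants may now depend on $B$ and $\gamma$.

**Lemma A.2.** (Mixtures) *There is a $C_0<\infty$ such that every mixture of at most $2^j$ laws satisfies*

$$
\phi\Big(\sum_iw_ib_i\Big)\le\sum_iw_i\phi(b_i)+jC_0.
$$

**Proof.** Let $X$ be uniform on two fixed states, and let $Y$ report $X$ with error probability $p$. By (6), (5) and $B\ge0$,

$$
\gamma\,\phi(X|Y)\le\frac{\phi(X)+\epsilon}\gamma+\epsilon.
$$

The posterior is $(p,1-p)$ with probability at least $1/2$, and $\phi\ge0$. So $\phi$ is bounded by some $C_1$ on all laws on these two states.

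Given a mixture of two laws, encode its label on these two states and draw $X'$ from the corresponding component. Apply (4) with the label as both first state and observation. This proves the case $j=1$ with $C_0=(C_1+\epsilon)/\gamma$. The general case follows by splitting the components into two groups and using induction. ∎

Let $F(m)$ be the supremum of $\phi$ over uniform laws on $2^m$ states. Lemma A.2, applied to point masses, gives $0\le F(m)\le mC_0$. Define

$$
\sigma=\limsup_{m\to\infty}\frac{F(m)}{m\log2}<\infty,\qquad\beta=\gamma\sigma.
$$

**Lemma A.3.** (Products) *Fix a finite list of laws. Let $q$ be a product of $k$ laws from the list, placed in $\mathcal S$ by an injection. Then $\phi(q)\le\sigma\,\mathbb H(q)+o(k)$, uniformly over the factors and the injection.*

**Proof.** We use the counting argument of the method of types (Csiszár, 1998). Let $D$ be the total number of atoms in the list. The law $q$ has at most $D^k$ atoms, and their masses take at most $(k+1)^D$ distinct values.

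Split each set of atoms of equal mass into blocks whose sizes are distinct powers of two. This takes at most $1+k\log_2D$ blocks per set. So $q$ is a mixture of polynomially many uniform laws, with weights $w_i$ and sizes $2^{m_i}$.

For every $\eta>0$ there is a $C_\eta$ such that $F(m)\le(\sigma+\eta)m\log2+C_\eta$ for all $m$. Concavity of entropy gives $\sum_iw_im_i\log2\le\mathbb H(q)\le k\log D$. By lemma A.2,

$$
\phi(q)\le\sigma\,\mathbb H(q)+\eta k\log D+C_\eta+O(\log(k+1)).
$$

Since $\eta$ is arbitrary, the claim follows. ∎

**Proof of theorem 5.2.** Fix the joint law of $(X,Y)$.

*Lower bound.* Partition $[0,1)$ into intervals whose lengths are the probabilities of the values of $X$. Given $(X,Y)$, draw a uniform point in the interval of $X$, and let $G$ be its first $r$ binary digits. Then $G$ is uniform on $2^r$ values, and $Y-X-G$. The variable $G$ determines $X$ outside an event of probability $O(2^{-r})$. Hence

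$$
0\le IG(X;Y)-IG(G;Y)\le\mathbb H(X|G)\to0\quad\text{as }r\to\infty.\tag{15}
$$

Fix $r$, and let $m\to\infty$ along a sequence attaining $\sigma$. Put $k=\lfloor m/r\rfloor$. Take independent copies $(X_i,Y_i,G_i)$ for $i\le k$, and an independent string $E$ of $m-kr$ fair bits. The tuple $(G_1,\dots,G_k,E)$ is uniform on $2^m$ values. Encode it injectively as a state $\Omega$, choosing the encoding so that

$$
\phi(\Omega)\ge F(m)-1=\sigma\,\mathbb H(\Omega)-o(k).
$$

Conditional on any value of $Y_{1:i-1}$, the pair $(X_i,Y_i)$ has the law of $(X,Y)$, and $Y_i-X_i-\Omega$ is a Markov chain. Apply (4) under this conditioning and average:

$$
\gamma\,[\phi(\Omega|Y_{1:i-1})-\phi(\Omega|Y_{1:i})]\le B(X;Y)+\epsilon.
$$

Given $Y_{1:k}$, the law of $\Omega$ is a product of $k$ posteriors of $G$ and fewer than $r$ fair bits. Lemma A.3 therefore gives $\phi(\Omega|Y_{1:k})\le\sigma\,\mathbb H(\Omega|Y_{1:k})+o(k)$. Summing over $i$ yields

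$$
k\,[B(X;Y)+\epsilon]\ge\gamma\sigma\,IG(\Omega;Y_{1:k})-o(k)=k\beta\,IG(G;Y)-o(k).
$$

Divide by $k$ and let $m\to\infty$. Then let $r\to\infty$ and use (15). We obtain

$$
B(X;Y)\ge\beta\,IG(X;Y)-\epsilon.\tag{16}
$$

*Upper bound.* Let $Z$ be any observation of $X$. Take independent copies $(X_i,Z_i)$ for $i\le k$, and now let $\Omega$ be a state that encodes $X_{1:k}$ injectively.

In (3), take $\Omega$ as the first state, compare the observations $X_{1:i-1}$ and $X_{1:i}$, and let the second step produce $(X_i,Z_i)$. The second-step bonus is $B(X;Z)$ after the coarser observation and zero after the finer one. So

$$
B(\Omega;X_{1:i})-B(\Omega;X_{1:i-1})\ge\gamma B(X;Z)-\epsilon.
$$

Encode the last observation $X_{1:k}$ as $\Omega$ itself, and sum over $i$. Using $B\ge0$ and lemma A.3,

$$
k\,[\gamma B(X;Z)-\epsilon]\le\phi(\Omega)\le k\sigma\,\mathbb H(X)+o(k).
$$

Hence

$$
B(X;Z)\le\beta\gamma^{-2}\,\mathbb H(X)+\epsilon/\gamma.\tag{17}
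$$

Applying (16) to the full observation of each posterior gives $\phi(X|Y)\ge\beta\,\mathbb H(X|Y)-\epsilon$. Insert this into (6), together with (17) for $Z=(X,Y)$:

$$
\begin{aligned}
B(X;Y)&\le\beta\gamma^{-2}\,\mathbb H(X)-\gamma\beta\,\mathbb H(X|Y)+(\gamma^{-1}+1+\gamma)\epsilon\\
&\le\gamma\beta\,IG(X;Y)+\beta(\gamma^{-2}-\gamma)\,\mathbb H(X)+3\epsilon/\gamma.
\end{aligned}
$$

Since $\gamma\le1$, this and (16) prove (10). ∎

**Proof of corollary 5.3.** Let $J^B$ be the return with bonus $B$. Summing (10) along the beliefs of any policy $\pi$ gives

$$
-\frac\epsilon{1-\gamma}\le J^B(\pi)-J(\pi)\le\frac{\beta(\gamma^{-2}-\gamma)\log n+3\epsilon/\gamma}{1-\gamma}.
$$

Apply the left inequality to a maximizer of $J$ and the right inequality to $\pi^B$. The result follows from the optimality of $\pi^B$ for $J^B$ and from $(\gamma^{-2}-\gamma)/(1-\gamma)\le3/\gamma^2$. ∎

**Proof of proposition 5.4.** On two states, the squared distance bonus is $\phi(X)-\phi(X|Y)$ with $\phi(p)=2p(1-p)$. A transition acts as $p\mapsto c_0+c_1p$ with $|c_1|\le1$. The function $\phi(p)-\phi(c_0+c_1p)$ has second derivative $-4(1-c_1^2)\le0$, so proposition 3.3 applies.

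The second bonus is covered by proposition 3.3 with $\phi=\mathbb H$ and $\kappa=\gamma$, so it has $\epsilon=0$. The lower bound in (10) with $Y=X$ forces $\beta\le1$. For constant $Y$, we then have $B-\beta\,IG=(1-\gamma)\mathbb H(X)\ge\beta(1-\gamma)\mathbb H(X)$. ∎

### A.5 Proofs for Section 6

**Proof of corollary 6.1.** Suppose $\epsilon=\epsilon_\gamma(B)<\infty$, and take $\beta$ from theorem 5.2. If $\beta=0$, then $\sup B\le3\epsilon/\gamma$.

Let $X$ be uniform on $N$ states, with $N\to\infty$. If $B$ is bounded or $B=\sqrt{IG}$, the lower bound in (10) with $Y=X$ forces $\beta=0$. This proves part 1. It also gives a contradiction for $\sqrt{IG}$, which is unbounded. For the $\chi^2$ divergence, $B(X;X)=N-1$, which contradicts the upper bound.

The Rényi divergence is $\frac1{\alpha-1}\log\sum_sb'(s)^\alpha b(s)^{1-\alpha}$.

For $\alpha<1$, let $Y$ equal $X$ with probability $1/2$ and be an independent uniform state otherwise. Then $b'\ge b/2$, so $B(X;Y)\le\frac\alpha{1-\alpha}\log2$, while $IG(X;Y)\ge\frac12\log N-\log2$. This forces $\beta=0$, which contradicts $B(X;X)=\log N$.

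For $\alpha>1$, let $Y$ be uniform on $N$ states. Independently of $Y$, set $X=Y$ with probability $p$, and otherwise let $X$ be a fixed additional state. Then

$$
B(X;Y)\ge\log N+\frac{\log p}{\alpha-1},\qquad IG(X;Y)\le\mathbb H(X)\le p\log N+\log2.
$$

For a small fixed $p$ and large $N$, this contradicts the upper bound in (10). ∎

**Proof of theorem 6.2.** Suppose $B$ has NVI at $\gamma=1$ in the stated class. The proof of (7) uses only identity transitions, so

$$
B((\theta,X);Y)=\phi(\theta,X)-\phi(\theta,X|Y).
$$

Since $B\ge0$, the function $\phi$ is concave.

Fix $x_0\in\mathcal S_0$ and let $g(\vartheta,x)=(\vartheta,x_0)$. For this $g$, the proof of (8) uses two transitions. One erases $X$, and the other redraws $X$ given $\theta$. Both preserve $\theta$, so

$$
\phi(\theta,X)=\Phi(\theta)+\phi(\theta,X|\theta),\qquad\Phi(\theta):=\phi(\theta,x_0),
$$

and $\Phi$ is concave. On each set $\{\vartheta\}\times\mathcal S_0$, all transitions are allowed. Theorem 5.1 gives $\phi=\beta_\vartheta\mathbb H$ there, for some $\beta_\vartheta\ge0$. Therefore

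$$
\phi(\theta,X)=\Phi(\theta)+\sum_\vartheta\beta_\vartheta\Pr(\theta=\vartheta)\,\mathbb H(X|\theta=\vartheta),\tag{18}
$$

which yields (11).

Conversely, define $\phi$ by (18). It is concave, since each summand is a homogeneous extension of entropy. Let $P$ preserve $\theta$ and act as $P_\vartheta$ on $\{\vartheta\}\times\mathcal S_0$. Then

$$
\phi(b)-\phi(bP)=\sum_\vartheta\beta_\vartheta\,b(\vartheta)\big[\mathbb H(b(\cdot|\vartheta))-\mathbb H(b(\cdot|\vartheta)P_\vartheta)\big].
$$

Each summand is the homogeneous extension of a function shown to be concave in appendix A.1. Proposition 3.3 with $\kappa=1$ gives NVI at every discount factor. ∎

**Verification of the table.** The first row has the form (11). The second row with $u=v$, and the third with $u=0$, are special cases of the first.

For necessity, let $\theta$ be uniform on two values and let $Y=\theta$. Formula (11) takes the same value whether $X$ is constant or a copy of $\theta$. The second row takes the values $v\log2$ and $u\log2$ in these two cases, so it needs $u=v$. The third row takes the values $v\log2$ and $(u+v)\log2$, so it needs $u=0$. ∎
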